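\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\usepackage{dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{A Short Proof of the Oracle Inequality for Threshold Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A discrete inverse problem can be regularized by thresholding the coefficients of its least squares solution. Rochet (2011) compared the risk of this method with that of the best binary filter, in an oracle inequality with leading constant one. We give a simpler proof, based on a one-sided bound for a discarded coefficient. The cross term in this bound has mean zero, so nothing has to be absorbed, and the factor $6$ that the original argument puts before the logarithm drops to the optimal value $4$. One constant in the 2011 statement is incorrect as printed. We prove the corrected statement without restriction, and the printed one on a range of signals that is sharp in the exponent. The same argument covers noisy operators.
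\end{abstract}

\noindent \textbf{Keywords}: Inverse problems; hard thresholding; oracle inequalities\\
\noindent \textbf{Subject Class. MSC}: 62G05, 62G08

\section{Introduction}

Consider the estimation of an element $x_0$ of a Hilbert space from $n$ indirect measurements
$$ y = A_n x_0 + \varepsilon, $$
where $A_n$ is linear and $\varepsilon$ is a centered noise. Inverting $A_n$ amplifies the noise along the directions with small singular values. Spectral cut-off deals with this by deleting all directions beyond some rank (see \cite{EHN}), and data-driven choices among more general filters are analyzed in \cite{CGPT}. In \cite{R11}, Rochet keeps or deletes each direction separately, by comparing the observed coefficient with a threshold adapted to its variance. His main result, Theorem 3.1 in \cite{R11}, bounds the risk by that of the best deterministic selection, plus a logarithmic multiple of the variance of this selection, plus a term of order $1/n$. The noise needs only sub-Gaussian tails.

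Inequalities of this kind go back to Donoho and Johnstone \cite{DJ}. For Gaussian noise, a non-asymptotic version for hard thresholding is proved in \cite{She}, and unequal variances are treated in \cite{CR}. Outside the Gaussian model, a classical approach is to bound the loss deterministically before using the law of the noise, as in \cite{DeJ}, or in \cite{L} for soft thresholding in inverse problems. For the inequality of \cite{R11} itself, the simplest earlier proof known to us is the original one. It splits the excess loss according to the two ways in which the selected set can disagree with the oracle, and bounds each part by a quadratic inequality. For wrongly discarded coefficients, this involves a product of the noise with the observation, which is absorbed by a weighted Young inequality.

That proof is already short, but neither the splitting nor the absorption is needed. If a coefficient $x \geq 0$, observed with noise $\eta$, is discarded at threshold $t$, then
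$$ 0 \leq x \leq t-\eta. $$
Hence the loss never exceeds $\eta^2+(t-\eta)^2$, whose expectation is exactly $t^2+2\E\eta^2$. For the coefficients that the oracle discards we retain Rochet's estimate, and summing over the coordinates ends the proof. The quantity $(t-\eta)^2$ is familiar from \cite{DJ} as the loss of \textit{soft} thresholding at a very large signal. We have not found it used in this way for hard thresholding, although so elementary a remark may have been made before.

The simpler argument also gives better constants. This matters because the constant $K_2$ printed in \cite{R11} is not the one that its proof delivers, and the printed inequality is false in general. Our bound implies the corrected inequality for every signal. It also implies the printed one for $n^{-6} \leq \Vert x^\dagger \Vert \leq n^{2/3}$, where $x^\dagger$ is the identifiable part of $x_0$, and neither exponent can be improved. All these comparisons concern the preprint \cite{R11}. A revised version appeared as \cite{R13}, whose full text we have not consulted.

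Section \ref{sec2} fixes the notation. The main theorem is stated and compared with that of \cite{R11} in Section \ref{sec3}, and Section \ref{sec4} deals with noisy operators. All proofs are in the Appendix, where the main theorem requires only Lemma \ref{lem} and the paragraph that follows its proof.

\section{Problem setting}\label{sec2}

We work in the model of \cite{R11}. Let $n>2$, and let $A_n$ be a bounded linear map from a Hilbert space $\mathcal X$ onto $\mathbb R^n$, the latter being equipped with $\langle u,v\rangle_n = n^{-1}\sum_i u_iv_i$. The noise $\varepsilon$ has mean zero and covariance $\sigma^2 I$, with $\sigma>0$. Choose orthonormal families $\phi_1,\dots,\phi_n$ in $\mathcal X$ and $\psi_1,\dots,\psi_n$ in $\mathbb R^n$ such that $A_n\phi_i=b_i\psi_i$ and $A_n^*\psi_i=b_i\phi_i$, with $b_i \neq 0$. The data depend on $x_0$ only through
$$ x^\dagger=\sum_{i=1}^n x_i\phi_i, \qquad x_i=\langle x_0,\phi_i\rangle, $$
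and this is the object to be estimated.

Put $\varepsilon_i=\langle\varepsilon,\psi_i\rangle_n$ and $\eta_i=\varepsilon_i/b_i$. The least squares coefficients $y_i^\dagger=\langle y,\psi_i\rangle_n/b_i$ satisfy
$$ y_i^\dagger=x_i+\eta_i, \qquad \E\eta_i=0, \qquad \E\eta_i^2=\sigma_i^2:=\frac{\sigma^2}{nb_i^2}. $$
No independence or symmetry of the $\eta_i$ is assumed. Each set $m\subset\{1,\dots,n\}$ gives an estimator $\hat x_m=\sum_{i\in m}y_i^\dagger\phi_i$. When $m$ is deterministic, its risk is
\begin{equation}\label{risk}
\E\Vert\hat x_m-x^\dagger\Vert^2=\sum_{i\in m}\sigma_i^2+\sum_{i\notin m}x_i^2.
\end{equation}
Throughout, $u_+=\max\{u,0\}$ and $\log_+u=\log\max\{u,1\}$.

\section{Variable selection by thresholding}\label{sec3}
\subsection{The estimator}

The risk \eqref{risk} is smallest at the \textit{oracle} $m^*=\{i: x_i^2\geq\sigma_i^2\}$, which depends on the unknown signal. The substitute proposed in \cite{R11} is
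$$ \widehat m=\big\{i: y_i^{\dagger2}\geq4\sigma_i^2\mu_i\big\}, \qquad \mu_i=\beta\log_+(n^2\sigma_i^2). $$
Here $\beta$ comes from the following condition on $\gamma_i=\eta_i^2/\sigma_i^2=n\varepsilon_i^2/\sigma^2$.\\

A1. For some $K,\beta>0$, we have $\Prob(\gamma_i>u)\leq Ke^{-u/\beta}$ for all $u>0$ and all $i$.

\subsection{Oracle inequalities}

\begin{theorem}\label{main}
Let $\ell=\log_+(n^2\Vert x^\dagger\Vert^2)$. Under \emph{A1},
\begin{equation}\label{ours}
\E\Vert\hat x_{\widehat m}-x^\dagger\Vert^2\leq\E\Vert\hat x_{m^*}-x^\dagger\Vert^2+(1+4\beta\ell)\sum_{i\in m^*}\sigma_i^2+2K\beta\,\frac{n-|m^*|}{n^2}.
\end{equation}
\end{theorem}

Remark 1. The inequality printed as Theorem 3.1 in \cite{R11} is
\begin{equation}\label{printed}
\E\Vert\hat x_{\widehat m}-x^\dagger\Vert^2\leq\E\Vert\hat x_{m^*}-x^\dagger\Vert^2+(K_1\log n+K_2)\sum_{i\in m^*}\sigma_i^2+\frac{K_3}n,
\end{equation}
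with $K_1=12\beta$, $K_2=2+\beta\log\Vert x^\dagger\Vert^2$ and $K_3=2K\beta$. The proof given there charges $(2+6\mu_i)\sigma_i^2$ to each $i\in m^*$. It therefore establishes \eqref{printed} with $2+6\beta\ell$ in place of $K_1\log n+K_2$. For $n\Vert x^\dagger\Vert\geq1$, this amounts to reading $K_2=2+6\beta\log\Vert x^\dagger\Vert^2$. Theorem \ref{main} implies this corrected statement for every $x^\dagger$.\\

Remark 2. The best linear filter has risk $\sum_i x_i^2\sigma_i^2/(x_i^2+\sigma_i^2)$, which is at least half of the oracle risk $\sum_i\min\{x_i^2,\sigma_i^2\}$. As in Corollary 3.2 of \cite{R11}, the theorem thus extends to arbitrary filters: the risk of $\hat x_{\widehat m}$ is at most $4+8\beta\ell$ times that of the best one, plus $2K\beta/n$.\\

The gain from $6$ to $4$ is enough to recover even the printed constants, except for extreme signals.

\begin{corollary}\label{cor}
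Under \emph{A1}, inequality \eqref{printed} holds as printed whenever $n^{-6}\leq\Vert x^\dagger\Vert\leq n^{2/3}$. If $K\geq1$, it holds whenever $0<\Vert x^\dagger\Vert\leq n^{2/3}$.
\end{corollary}

Letting $u\to0$ in A1 shows that $K\geq1$ is automatic when some $\eta_i$ has no atom at zero. Moreover $\Vert x^\dagger\Vert\leq\Vert x_0\Vert$, so the upper restriction holds for a fixed signal once $n$ is large. The restrictions cannot be removed by any other proof.

\begin{proposition}\label{false}
Inequality \eqref{printed} fails in the following cases.
\begin{itemize}
\item[(i)] For any $a>2/3$ and all large $n$, in a Gaussian model with $\Vert x^\dagger\Vert=n^{a+o(1)}$.
\item[(ii)] For any $n$ and any $0<\rho<n^{-6}$, in a model with $\Vert x^\dagger\Vert=\rho$ that satisfies \emph{A1} with $K<1$.
\end{itemize}
Furthermore, the factor $4$ in \eqref{ours} cannot be replaced by a smaller constant.
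\end{proposition}

\section{Regularization with a noisy operator}\label{sec4}

Errors in the operator are studied in \cite{CH} and \cite{HR}, among others. Following \cite{R11}, suppose that the singular vectors are known, while $b_i$ is available only through $\hat b_i=b_i+\xi_i\neq0$. The vector $\xi$ is independent of $\varepsilon$, with centered entries of variance $s^2>0$, and $\E_\xi$ denotes expectation given $\xi$. The coefficients $y_i^\dagger$ are replaced by
$$ \tilde y_i=\frac{\langle y,\psi_i\rangle_n}{\hat b_i}=x_i+\tilde\eta_i, \qquad \tilde\eta_i=\frac{\varepsilon_i}{\hat b_i}-d_i, \qquad d_i=\frac{\xi_ix_i}{\hat b_i}, $$
and now $\hat x_m=\sum_{i\in m}\tilde y_i\phi_i$. Given $\xi$, the noise $\tilde\eta_i$ has mean $-d_i$, variance $\hat\sigma_i^2=\sigma^2/(n\hat b_i^2)$ and second moment $v_i=\hat\sigma_i^2+d_i^2$. The conditional oracle is $m_\xi^*=\{i:x_i^2>v_i\}$, with conditional risk $\sum_i\min\{x_i^2,v_i\}$. For a constant $\alpha>0$, the selection rule of \cite{R11} is
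$$ \widehat m_\xi=\big\{i:\tilde y_i^2>8\hat\sigma_i^2\nu_i,\ |\hat b_i|>\alpha s\big\}, \qquad \nu_i=\beta\log_+(n^2\hat\sigma_i^2). $$
Fix $\beta'>0$ and let $M=\{i:|b_i|<2\alpha s\}$. The next condition serves only to control a remainder.\\

A2. For some $K'>0$, we have $\Prob(\xi_i^2/s^2>u)\leq K'e^{-u/\beta'}$ for all $u>0$ and all $i$.\\

The following is Theorem 4.1 of \cite{R11}, with its constants unchanged. There it requires a separate thresholding lemma. Here it comes from the same lemma as Theorem \ref{main}.

\begin{theorem}\label{noisy}
Let $K_1'=\max\{18\beta,4\alpha^{-2}\beta'\}$ and $K_2'=\max\{9(\beta\log\Vert x^\dagger\Vert^2+1),1\}$. Under \emph{A1},
$$ \E_\xi\Vert\hat x_{\widehat m_\xi}-x^\dagger\Vert^2\leq(K_1'\log n+K_2')\,\E_\xi\Vert\hat x_{m_\xi^*}-x^\dagger\Vert^2+\sum_{i\in M}x_i^2+\kappa(\xi), $$
where
$$ \kappa(\xi)=\frac{4K\beta}n+\sum_{i\notin m_\xi^*}\frac{4\xi_i^2x_i^2}{\alpha^2s^2}\,\mathds 1\{\xi_i^2>s^2\beta'\log n\}. $$
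If \emph{A2} also holds, then
$$ \E\kappa(\xi)\leq \frac 4n\Big(K\beta+\alpha^{-2}K'\beta'\Vert x^\dagger\Vert^2(1+\log n)\Big). $$
\end{theorem}

\section{Appendix}
\subsection{Technical lemma}

The lemma is deterministic. Its first inequality is the one-sided bound of the Introduction. Its second is the pointwise estimate behind the first half of Lemma 5.1 in \cite{R11}.

\begin{lemma}\label{lem}
Let $x,\eta,t$ be real numbers with $xt\geq0$. Let $\hat x=0$ if $|x+\eta|<|t|$ and $\hat x=x+\eta$ if $|x+\eta|>|t|$, either value being allowed in case of equality. Then
\begin{align}
(\hat x-x)^2&\leq\eta^2+(t-\eta)^2, \label{large}\\
(\hat x-x)^2&\leq x^2+2(\eta^2-t^2/4)_+. \label{small}
\end{align}
\end{lemma}

\noindent\textit{Proof.} Changing all signs if necessary, assume $x,t\geq0$. If the observation is discarded, the loss is $x^2$. Then \eqref{small} is trivial, and \eqref{large} follows from $0\leq x\leq t-\eta$. If it is kept, the loss is $\eta^2$. Then \eqref{large} is trivial, and \eqref{small} follows from $t^2\leq(x+\eta)^2\leq2x^2+2\eta^2$. \hfill$\square$

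\subsection{Proofs}

\noindent\textbf{Proof of Theorem \ref{main}.} Apply the lemma to coordinate $i$, with $t^2=4\sigma_i^2\mu_i$ and $t$ of the sign of $x_i$. If $i\in m^*$, then $\sigma_i^2\leq\Vert x^\dagger\Vert^2$, so $\mu_i\leq\beta\ell$. Since $\E\eta_i=0$, \eqref{large} bounds the risk of this coordinate by
$$ 2\sigma_i^2+t^2\leq\sigma_i^2+(1+4\beta\ell)\sigma_i^2. $$
If $i\notin m^*$, \eqref{small} bounds it by $x_i^2+2\sigma_i^2\,\E(\gamma_i-\mu_i)_+$, and A1 gives
\begin{equation}\label{tail}
\sigma_i^2\,\E(\gamma_i-\mu_i)_+=\sigma_i^2\int_{\mu_i}^\infty\Prob(\gamma_i>u)\,du\leq K\beta\sigma_i^2e^{-\mu_i/\beta}\leq\frac{K\beta}{n^2}.
\end{equation}
Sum over $i$ and use \eqref{risk}. \hfill$\square$\\

\noindent\textbf{Proof of Corollary \ref{cor}.} Put $r=n^{12}\Vert x^\dagger\Vert^2$, so that $K_1\log n+K_2=2+\beta\log r$. The condition $\Vert x^\dagger\Vert\leq n^{2/3}$ means $(n^2\Vert x^\dagger\Vert^2)^4\leq r$, whence $4\ell\leq\log_+r$. Thus \eqref{ours} implies \eqref{printed} if $r\geq1$, and also if $m^*$ is empty. In the remaining case, $r<1$, $K\geq1$ and $|m^*|\geq1$. Since $\sum_{i\in m^*}\sigma_i^2\leq\Vert x^\dagger\Vert^2$, replacing $\log_+r$ by $\log r$ lowers the bound by
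$$ \beta\log(1/r)\sum_{i\in m^*}\sigma_i^2\leq\frac{\beta\, r\log(1/r)}{n^{12}}\leq\frac{\beta}{n^{12}}\leq\frac{2K\beta|m^*|}{n^2}. $$
The right-hand side is exactly the difference between the last terms of \eqref{printed} and \eqref{ours}. \hfill$\square$\\

\noindent\textbf{Proof of Proposition \ref{false}.} Let $A_n$ be the identity of $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$. All the $\sigma_i$ then equal $\tau=\sigma/\sqrt n$, which we are free to choose.

(i) Take Gaussian noise, any fixed $K,\beta$ for which A1 holds, and $\tau=n^a$. The common threshold $t>0$ satisfies $t^2=8(1+a)\beta\tau^2\log n$. Let $x^\dagger=\theta t\phi_1$ with $0<\theta<1$ fixed, so that $m^*=\{1\}$ for large $n$. The first coordinate is discarded when $|\eta_1|<(1-\theta)t$, an event whose probability tends to one. Hence
$$ \E\Vert\hat x_{\widehat m}-x^\dagger\Vert^2\geq\big(8\theta^2(1+a)-o(1)\big)\,\beta\tau^2\log n. $$
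The right-hand side of \eqref{printed} is $(12+2a+o(1))\beta\tau^2\log n$. As $a>2/3$, we have $8(1+a)>12+2a$, so \eqref{printed} fails for $\theta$ close to $1$. With a constant $c<4$ in place of $4$, the right-hand side of \eqref{ours} would be $(2c(1+a)+o(1))\beta\tau^2\log n$, and that inequality would fail in the same way.

(ii) Take $\tau=\rho$ and $x^\dagger=\rho\phi_1$, so that $m^*=\{1\}$. Let the $\eta_i$ be independent, equal to $\pm\tau/\sqrt p$ with probability $p/2$ each, and to $0$ otherwise. Then A1 holds with $\beta=1/p$ and $K=ep$. The right-hand side of \eqref{printed} equals
$$ \rho^2\big(3+p^{-1}\log(n^{12}\rho^2)\big)+2e/n, $$
which is negative for small $p$. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{noisy}.} Let $R_i$ be the conditional risk of coordinate $i$, and put $\Lambda=K_1'\log n+K_2'\geq1$.

Suppose first that $|\hat b_i|\leq\alpha s$, so that $R_i=x_i^2$. If $i\notin m_\xi^*$, this is also the risk of the oracle in this coordinate. If $i\in m_\xi^*$, then $d_i^2<x_i^2$ gives $|\xi_i|<|\hat b_i|$, hence $|b_i|<2\alpha s$ and $i\in M$.

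For the other indices, Lemma \ref{lem} applies with $\eta=\tilde\eta_i$, $t^2=8\hat\sigma_i^2\nu_i$ and $t$ of the sign of $x_i$. Let $i\in m_\xi^*$. If $\nu_i=0$, the estimated coefficient equals $\tilde y_i$ and $R_i=v_i\leq\Lambda v_i$. Otherwise $0<\nu_i\leq\beta\log(n^2\Vert x^\dagger\Vert^2)$, because $\hat\sigma_i^2<x_i^2$, and so $9\nu_i+9\leq\Lambda$. By \eqref{large} and the Cauchy--Schwarz inequality $(t+d_i)^2\leq(8\nu_i+1)v_i$,
$$ R_i\leq v_i+\hat\sigma_i^2+(t+d_i)^2\leq(8\nu_i+3)v_i\leq\Lambda v_i. $$
Now let $i\notin m_\xi^*$. Use \eqref{small}, the bound $\tilde\eta_i^2\leq2\hat\sigma_i^2\gamma_i+2d_i^2$, and \eqref{tail} with $\hat\sigma_i,\nu_i$ in place of $\sigma_i,\mu_i$. The last step is valid given $\xi$, since $\gamma_i$ is independent of $\xi$. This yields
$$ R_i\leq x_i^2+4d_i^2+\frac{4K\beta}{n^2}\leq\Lambda x_i^2+\frac{4\xi_i^2x_i^2}{\alpha^2s^2}\,\mathds 1\{\xi_i^2>s^2\beta'\log n\}+\frac{4K\beta}{n^2}, $$
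because $d_i^2\leq\xi_i^2x_i^2/(\alpha s)^2$ and $1+4\alpha^{-2}\beta'\log n\leq\Lambda$. Summing over $i$ proves the oracle inequality.

The remainder is integrated as in \cite{R11}. With $Z=\xi_i^2/s^2$ and $z=\beta'\log n$, A2 gives
$$ \E\big(Z\,\mathds 1\{Z>z\}\big)=z\,\Prob(Z>z)+\int_z^\infty\Prob(Z>u)\,du\leq\frac{K'\beta'(1+\log n)}n. $$
Extending the sum in $\kappa(\xi)$ to all indices gives the stated bound. \hfill$\square$

\end{document}
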